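# Identifying Latent Confounders by Rank-One Elimination of Cumulants

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai et al. (2023) state that a linear non-Gaussian causal model can be recovered in closed form under a pure-set assumption, a three-child assumption and faithfulness. We give a short proof of this identification result. A matrix slice of the fourth-order cumulant tensor has rank one exactly when a single independent component contributes to it, and that component can then be read off and subtracted. Repeating this step yields the graph and all coefficients. The printed theorem needs two repairs. Its assumptions admit a degenerate configuration, which we show is never identifiable, and its algorithm can report a confounder that does not exist. Our procedure is correct on every other model satisfying the assumptions, with no genericity condition.

## 1. Introduction

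Unmeasured common causes make it hard to tell direct effects from spurious dependence. In the latent-variable linear non-Gaussian acyclic model (lvLiNGAM) of Hoyer et al. (2008), the task is to find the columns of an overcomplete mixing matrix and to decide which of them belong to confounders.

Several routes are known. Salehkaleybar et al. (2020) obtain the columns from the identifiability theorem for overcomplete independent component analysis (OICA) of Eriksson and Koivunen (2004). They then label the columns by their supports, assuming that no total effect cancels. This leaves the recovery of the columns to OICA. Cai et al. (2023, Theorem 3.10) use closed-form estimates instead. Their proof passes through ten auxiliary statements, covering an independence test, surrogate regression, edge orientation and edge removal. Schkoda et al. (2024) and M. Cai and Hara (2026) treat more general graphs. They assume generic parameters, solve polynomial equations, and use cumulants whose order grows with the number of confounders.

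Our observation is that the matrix $\operatorname{cum}(X_i,X_j,\mathbf X,\mathbf X^\top)$ can do all of this work in the setting of Cai et al. Its rank detects whether $X_i$ and $X_j$ share exactly one component, and its entries give that component's whole column. If the pairs are taken in a suitable order, $i=j$ signals a noise and $i\ne j$ signals a confounder. The proof consists of three short lemmas and one induction, and its only outside tool is Sylvester's rank inequality.

Several ingredients have precedents. Cumulant slices are standard in ICA (Cardoso and Souloumiac, 1993), and Lemma 2.1 is a matrix form of Theorem 2.3 of Cai et al. Removing roots first goes back to DirectLiNGAM (Shimizu et al., 2011). Schkoda et al. already count components by the ranks of other cumulant matrices and subtract the cumulants of identified components. What we add is Lemmas 3.6 and 3.7 and the selection rule of Algorithm 1.

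Section 2 gives the elimination step. Section 3 presents the assumptions, the algorithm and the main theorem. Section 4 gives the examples that force the two repairs, Section 5 discusses scope, and Section 6 concludes. The main proof occupies Appendices A.1–A.4.

## 2. Closed-Form Elimination of One Component

Let $\mathbf X=\sum_s a_sS_s\in\mathbb R^p$, where the components $S_s$ are independent and non-Gaussian, with mean zero and variance one. We say that $s$ *reaches* $i$ if the $i$-th entry $a_{is}$ of $a_s$ is nonzero.

Like Cai et al., we present the argument for nonzero fourth cumulants $\kappa_s$. Appendix B removes this restriction. The covariance matrix and the fourth-order cumulant tensor of $\mathbf X$ are

$$
\Sigma=\sum_{s\in R}a_sa_s^\top,\qquad K=\sum_{s\in R}\kappa_s\,a_s^{\otimes4},\tag{1}
$$

where $R$ is the set of all components. During elimination, $R$ will shrink. Let $R_i$ be the set of members of $R$ that reach $i$. The *slice* $K^{ij}=(K_{ijkl})_{k,l}$ is the $p\times p$ matrix

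$$
K^{ij}=\sum_{s\in R_i\cap R_j}\kappa_s\,a_{is}a_{js}\;a_sa_s^\top.\tag{2}
$$

**Lemma 2.1.** *If $R_i\cap R_j=\{s\}$, where $i=j$ is allowed, then*

$$
a_sa_s^\top=\frac{\Sigma_{ij}}{K_{ijij}}\,K^{ij},\qquad \kappa_s=\frac{K_{ijij}}{\Sigma_{ij}^2}.\tag{3}
$$

Thus $a_s$ is known up to sign, and $s$ can be deleted from both sums in (1).

## 3. Identification of Canonical lvLiNGAM

### 3.1. Model and Assumptions

The canonical lvLiNGAM is

$$
\mathbf X=B\mathbf X+\Lambda\mathbf L+D\mathbf E .
$$

Its components are the latent confounders $L_1,\dots,L_m$ and the noises $E_1,\dots,E_p$. The matrix $D$ is positive diagonal, and the nonzero entries of $B$ and $\Lambda$ are the edges of an acyclic graph $\mathcal G$. The vectors $a_s$ are the columns of

$$
A=(I-B)^{-1}[\,\Lambda\;\;D\,].\tag{4}
$$

We name observed variables by their indices. Each counts as its own ancestor and descendant. The first three assumptions are those of Cai et al.

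**Assumption 3.1** (Pure sets). Each latent $L$ has a child in some set $P_L$ of observed variables such that every edge with exactly one endpoint in $P_L$ starts at $L$.

**Assumption 3.2** (Three children). No latent has fewer than three children.

**Assumption 3.3** (Faithfulness). Whenever two observed variables are independent given a set $C$ of other observed variables, $C$ d-separates them in $\mathcal G$.

Call a child of $L$ a *top child* if no other child of $L$ is its ancestor.

**Assumption 3.4** (Nondegeneracy). Each latent has at least two top children.

This is automatic if each $L$ has a child outside $P_L$. It is equivalent to the condition of Salehkaleybar et al. that no latent has the same observed descendants as an observed variable. The original proof also relies on it, and its Lemma A.2 claims to derive it from Assumptions 3.1 and 3.2. Example 1 below shows that it does not follow. However, imposing it discards no identifiable model.

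**Proposition 3.5.** *If a model satisfies Assumptions 3.1–3.3 but not Assumption 3.4, then another model satisfying Assumptions 3.1–3.3 has the same observed distribution and a different matrix $B$.*

### 3.2. The Rank-One Condition

The columns of $A$ are linearly dependent when $m>0$, so several terms in (2) could in principle add up to a matrix of rank one. The assumptions prevent this.

**Lemma 3.6.** *Under Assumptions 3.1 and 3.2, let $T$ be a set of components that all reach the same observed variable. Let $M=\sum_{s\in T}w_sa_sa_s^\top$ with all $w_s\neq0$. Then $\operatorname{rank}M\ge\min(|T|,2)$. If $T$ contains only noises, then $\operatorname{rank}M=|T|$.*

Call $(i,j)$ a *pivot* if $K^{ij}$ has rank one. By (2) and Lemma 3.6,

$$
(i,j)\text{ is a pivot}\iff|R_i\cap R_j|=1.\tag{5}
$$

Assumption 3.3 concerns observed variables only, so it allows some total effects to cancel. The next lemma controls the cancellations that matter. It is the only place where the main proof uses faithfulness.

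**Lemma 3.7.** *Under Assumptions 3.1 and 3.3, suppose that a latent $L$ does not reach its descendant $j$. Then $P_L$ contains $j$ and all children of $L$, and $E_v$ reaches $j$ for every top child $v$ of $L$.*

### 3.3. From One Component to the Whole Model

Define the *score* of a pivot $(i,j)$ as $\operatorname{rank}K^{ii}+\operatorname{rank}K^{jj}$. We always take a pivot of least score, much as in sparse Gaussian elimination (Markowitz, 1957).

> **Algorithm 1: Rank-one elimination**
>
> **Input:** $\Sigma$ and $K$.
>
> While $\Sigma\neq0$:
>
> 1. Choose any pivot $(i,j)$ of least score, allowing $i=j$.
> 2. Compute $a$ (with either sign) and $\kappa$ from (3).
> 3. If $i=j$, store $a$, divided by its $i$-th entry, as column $i$ of a matrix $N$. Otherwise append $a$ as a column of a matrix $F$.
> 4. Replace $\Sigma$ by $\Sigma-aa^\top$ and $K$ by $K-\kappa a^{\otimes4}$.
>
> **Output:** $B=I-N^{-1}$, $\Lambda=N^{-1}F$, and the graph of their nonzero entries.

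**Theorem 3.8.** *For every canonical lvLiNGAM satisfying Assumptions 3.1–3.4, Algorithm 1 stops after $p+m$ rounds. It returns $\mathcal G$, $B$ and $\Lambda$, up to the order and signs of the latents. The number $m$ need not be known in advance.*

### 3.4. Time Complexity

A round tests $p^2$ slices for rank one at cost $O(p^2)$ each, computes $p$ ranks at cost $O(p^3)$ each, and updates $K$. Given the cumulants, the total is $O(p^4(p+m))$ arithmetic operations and one square root per round.

## 4. Examples

In both examples, all components are uniform on $\{-1,1\}$.

**Example 1** (Assumptions 3.1–3.3 do not suffice). Let

$$
X_1=L+E_1,\qquad X_j=X_1+L+E_j\quad(j=2,3).
$$

Assumptions 3.1 and 3.2 hold with $P_L=\{1,2,3\}$. All pairs are correlated. The covariance of $X_2,X_3$ given $X_1=0$ equals one. So do that of $X_1,X_2$ given $X_3=2$ and that of $X_1,X_3$ given $X_2=2$. Hence there is no conditional independence, and Assumption 3.3 holds.

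But also $X_j=2X_1-E_1+E_j$. This is a model on the same graph, with $E_1$ as the confounder and $L$ as the noise of $X_1$. The effect of $X_1$ on $X_j$ is 1 in the first model and 2 in the second.

**Example 2** (The printed algorithm must be changed). Let $X_1=E_1$ and $X_j=X_1+E_j$ for $j=2,3$. There are no latents, and all four assumptions hold. The closed-form loadings of the shared component on $(X_2,X_3)$ are $(1,1)$, and $X_2-X_3$ is independent of $X_1$. So $(X_1,\{X_2,X_3\})$ passes the One-Latent-Component test of Cai et al. Lines 6–7 of their pseudocode then insert a confounder, and no later line deletes it. Our algorithm avoids this because it takes the pivot $(1,1)$ first.

## 5. Discussion

Some examples of Cai et al. (Figure 3, Cases 6 and 7) use a wider notion of purity than the one they state: a set may become pure only after earlier latents are removed. Li et al. (2025) study a related relaxation. Our proof covers this reading too.

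**Corollary 5.1.** *Weaken Assumption 3.1 by also allowing edges from $L_1,\dots,L_{\ell-1}$ into $P_{L_\ell}$. Replace Assumption 3.3 by the requirement that every latent reaches all its observed descendants. Then Theorem 3.8 still holds.*

The new requirement follows from the usual faithfulness of the full graph, since a latent is independent of any variable that it does not reach.

Like the original theorem, our results concern population quantities. We make no claim about finite-sample accuracy.

## 6. Conclusion

Under the assumptions of Cai et al., either some confounder has a single top child and the coefficients are not identifiable, or repeated rank-one elimination recovers the entire model. Surrogate variables, independence tests and edge pruning are not needed.

## Appendix A. Proofs

By (4), $a_{is}$ is a sum over directed paths. Hence a latent reaches only its descendants, and $E_k$ reaches only descendants of $k$. Also $E_k$ reaches $k$, and a latent reaches each of its top children, because in these cases there is only one path.

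The set $P_L$ contains all observed ancestors and descendants of its members. In particular, it contains a top child of $L$.

### A.1. Proof of Lemma 2.1

We have $\Sigma_{ij}=a_{is}a_{js}\ne0$ and $K^{ij}=\kappa_s\Sigma_{ij}\,a_sa_s^\top$. Thus $K_{ijij}=\kappa_s\Sigma_{ij}^2$, and (3) follows. ∎

### A.2. Proof of Lemma 3.6

Suppose that all members of $T$ reach $i$. Let $A_T$ be the matrix of their columns, and let $d=\dim\ker A_T$. Sylvester's inequality says that $\operatorname{rank}UV\ge\operatorname{rank}U+\operatorname{rank}V-n$ when $U$ has $n$ columns. Applied to $M=(A_T\operatorname{diag}(w))A_T^\top$, it gives

$$
\operatorname{rank}M\ge|T|-2d .
$$

If $d=0$, the rank is $|T|$. By (4), this is the case when $T$ contains only noises.

Otherwise take any nonzero $c\in\ker A_T$, extended by zeros outside $T$. By (4),

$$
\Lambda c_{\mathbf L}+Dc_{\mathbf E}=0.\tag{6}
$$

So $c_{\mathbf L}\neq0$. Let $L$ be the first latent with a nonzero coordinate, and let $u\in P_L$ be a child of $L$. Row $u$ of (6) gives $c_{E_u}\ne0$. Thus $E_u\in T$, so $E_u$ reaches $i$, and $i\in P_L$. No later latent is therefore an ancestor of $i$.

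It follows that $L$ is the last latent in $T$, whichever $c$ was chosen, and that it is the only latent with a nonzero coordinate. By (6), this coordinate determines $c$, so $d=1$. Equation (6) also shows that $c$ is nonzero at the noise of every child of $L$. Hence $|T|\ge4$ by Assumption 3.2, and $\operatorname{rank}M\ge2$. ∎

### A.3. Proof of Lemma 3.7

Let $v\in P_L$ be a top child of $L$, and let $C$ be the set of its proper observed ancestors. No member of $C$ has a latent ancestor, so conditioning on $\mathbf X_C$ is the same as conditioning on $\mathbf E_C$. The variable $X_v$ is a function of $\mathbf E_C$, $L$ and $E_v$.

If $E_v$ did not reach $j$, then $X_j$ would involve neither $L$ nor $E_v$. It would then be independent of $X_v$ given $\mathbf X_C$. But $v$ and $j$ are distinct descendants of $L$, so they are joined by a collider-free path within $L$ and its descendants. This path avoids $C$, contradicting Assumption 3.3. So $E_v$ reaches $j$, and $j\in P_L$.

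Now $X_j$ involves only noises of $P_L$, so it is independent of every observed variable outside $P_L$. By Assumption 3.3, no such variable is a child of $L$. The argument above therefore applies to every top child. ∎

### A.4. Proof of Theorem 3.8

We show by induction that at the start of each round, (1) holds for a set $R$ satisfying

$$
R_i\neq\emptyset\;\Longrightarrow\;E_i\in R\qquad\text{for all }i.\tag{7}
$$

This is true initially. The columns are nonzero, so $\Sigma=0$ exactly when $R=\emptyset$. Suppose that $R\ne\emptyset$. By (5) and Lemma 2.1, any pivot yields the column of one member of $R$ and deletes that member. It remains to show that a pivot exists, that step 3 labels the column correctly, and that (7) is preserved.

**Case 1: $|R_k|=1$ for some $k$.** Then $(k,k)$ is a pivot of score 2. By Lemma 3.6, the chosen pivot $(i,j)$ must have $|R_i|=|R_j|=1$. By (7), $R_i=\{E_i\}$ and $R_j=\{E_j\}$. These sets meet, so $i=j$, and the column is correctly stored as that of $E_i$. After the deletion $R_i$ is empty, so (7) persists.

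**Case 2: $|R_k|\ne1$ for all $k$.** In this case,

$$
E_k\in R\;\Longrightarrow\;k\text{ has a latent ancestor in }R.\tag{8}
$$

Otherwise a causally earliest ancestor $h$ of $k$ with $E_h\in R$ would have $R_h=\{E_h\}$.

*A pivot exists.* By (7) and (8), $R$ contains a latent. Let $L$ be any such latent, and let $u\in P_L$ be a top child. The proper observed ancestors of $u$ have no latent ancestor in $R$, so by (8) their noises are not in $R$. Together with (7), this gives

$$
R_u=\{L,E_u\}.\tag{9}
$$

Assumption 3.4 provides another top child $v$. It is reached by $L$ and not by $E_u$, so $(u,v)$ is a pivot.

*The chosen pivot $(i,j)$ yields a latent.* By (5) and the case hypothesis, $i\ne j$. Suppose that $R_i\cap R_j=\{E_k\}$. By (8), some $L\in R$ is an ancestor of $k$, and hence of $i$ and $j$. Since $L\notin R_i\cap R_j$, it fails to reach one of them, say $j$.

Take the pivot $(u,v)$ constructed above for this $L$. By Lemma 3.7, both $u$ and $v$ lie in $P_L$, so (9) applies to both, and $(u,v)$ has score at most 4. By the same lemma, $R_j$ contains only noises and includes $E_u$ and $E_v$. It also includes $E_j$ by (7), and $j\notin\{u,v\}$ because $L$ does not reach $j$. Lemma 3.6 now gives $\operatorname{rank}K^{jj}\ge3$ and $\operatorname{rank}K^{ii}\ge2$. So $(i,j)$ has score at least 5, contradicting its choice.

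The column therefore belongs to a latent and is correctly stored in $F$. Deleting a latent preserves (7).

After $p+m$ rounds, $R$ is empty. By (4), $N=(I-B)^{-1}$, and $F=(I-B)^{-1}\Lambda$ up to the order and signs of its columns. The output is as claimed. ∎

### A.5. Proof of Corollary 5.1

The proof of Lemma 3.6 uses only that no latent *later* than $L$ has a child in $P_L$, so it is unchanged. So are Case 1 and (8) in A.4. In Case 2, the construction of a pivot applies when $L$ is the first latent in $R$. If a pivot yielded a noise, then (8) would again give a latent that fails to reach a descendant. This is now excluded by hypothesis. ∎

### A.6. Proof of Proposition 3.5

We use the exchange of a latent with a noise from Hoyer et al. (2008) and Salehkaleybar et al. (2020), and check that it preserves the assumptions.

Let $u$ be the only top child of $L$, so that $u$ is an ancestor of every child of $L$. Solve the structural equation of $X_u$ for $L$, and substitute the result into the equations of the other children $j$. Now $L$, up to sign, is the noise of $X_u$, and $E_u$ is a confounder with the same children that $L$ had. The vector $\mathbf X$ is unchanged, while $B_{ju}$ changes by $\Lambda_{jL}/\Lambda_{uL}\ne0$.

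Let $\mathcal G'$ be the new graph, keeping the name $L$ for the latent vertex. Every new edge goes from $u$ or a parent of $u$ to such a child $j$. Thus $\mathcal G'$ is acyclic and has no new ancestor relations. All changes lie in the connected component of $u$ in the observed subgraph. This component is contained in $P_L$ and is disjoint from the other pure sets. Hence Assumptions 3.1 and 3.2 persist.

For Assumption 3.3, it suffices to show that every d-separation among observed variables in $\mathcal G$ also holds in $\mathcal G'$. A *family* is a vertex together with its parents, and the *moral graph* joins any two members of a family. By Lauritzen et al. (1990), $C$ d-separates $x$ and $y$ exactly when it separates them in the moral graph of the subgraph induced on the ancestors of $\{x,y\}\cup C$.

Let $H$ and $H'$ be these moral graphs for $\mathcal G$ and $\mathcal G'$. Every vertex of $H'$ is a vertex of $H$. An edge of $H'$ that is not in $H$ lies within the new family of some child $j$ of $L$, where $j$ is a vertex of $H$. Then $u$ is a vertex of $H$ too. The new family of $j$ lies in the union of the old families of $j$ and $u$, both of which contain $L$. So the edge can be replaced by a detour through $L$ in $H$. Since $L\notin C$, separation in $H$ implies separation in $H'$. ∎

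## Appendix B. General Non-Gaussian Components

Appendix A uses only that $K$ has the form (1) with nonzero weights. We construct such a tensor from the distribution of $\mathbf X$ even when fourth cumulants vanish or do not exist. The idea of differentiating the log characteristic function away from the origin is taken from Yeredor (2000) and Goyal et al. (2014).

Let $\Omega$ be a closed ball about the origin on which the characteristic function $\varphi_{\mathbf X}$ has no zero. On $\Omega$,

$$
\psi(t):=\log|\varphi_{\mathbf X}(t)|=\sum_s\psi_s(a_s^\top t),\qquad\psi_s=\log|\varphi_{S_s}|.
$$

Let $\mathcal F$ be the separable Banach space of $C^4$ functions on $\mathbb R^p$ that vanish outside $\Omega$. For $g\in\mathcal F$, define the symmetric 4-linear form

$$
K_g(v_1,\dots,v_4)=\int_\Omega\psi(t)\,\partial_{v_1}\cdots\partial_{v_4}g(t)\,dt .
$$

The contribution of $s$ vanishes if some $v_k$ is orthogonal to $a_s$, as one sees by integrating along $v_k$. Therefore $K_g=\sum_s\kappa_s(g)\,a_s^{\otimes4}$, where each $\kappa_s$ is a continuous linear functional on $\mathcal F$.

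Suppose that some $\kappa_s$ is the zero functional. Then all fourth distributional derivatives of $\psi_s(a_s^\top t)$ vanish inside $\Omega$, so $\psi_s$ is a polynomial of degree at most three near zero. Since $\psi_s$ is even and $S_s$ has variance one, $\psi_s(\tau)=-\tau^2/2$ there. For an independent copy $S_s'$, the characteristic function of $S_s-S_s'$ is then $e^{-\tau^2}$ near zero. This difference has the moments of a Gaussian, and so it is Gaussian. Cramér's theorem (1936) states that independent summands of a Gaussian variable are Gaussian. This contradicts the non-Gaussianity of $S_s$.

Finally, let $(g_n)$ be dense in the unit ball of $\mathcal F$. Put $g=\sum_n2^{-n}\xi_ng_n$, with the $\xi_n$ independent and uniform on $[0,1]$. For each $s$, some $\kappa_s(g_n)$ is nonzero. Conditioning on all the coefficients except this $\xi_n$ shows that $\kappa_s(g)\ne0$ almost surely. Hence, with probability one, Algorithm 1 applied to $(\Sigma,K_g)$ returns the model. This proves Theorem 3.8 and Corollary 5.1 for arbitrary non-Gaussian components of finite variance. ∎
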